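# Sharp step-size regions for hybrid methods with common solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun's hybrid method composes three forward-backward steps with a $W$-mapping, and keeps each step size below twice the corresponding inverse-strong monotonicity constant. For slowly varying step sizes we determine, up to its boundary, the joint parameter region in which the method converges for all consistent data. At most one step can exceed the classical bound. If the operator taking this step is a gradient, a sum in the optimal bound becomes a maximum, and the new bound is sharp already for convex quadratic data. Proximal resolvents lying on one side of the long step give an intermediate sharp bound. The results hold for any number of steps. Examples show that these improvements can fail without the one-side condition or without slow variation.

**Keywords:** common solution; equilibrium problem; forward-backward splitting; Lyapunov function; step size

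## 1 Introduction and preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Sun [1] studied the iteration

$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nW_nJ^{M_1}_{r_n}(I-r_nA_1)J^{M_2}_{s_n}(I-s_nA_2)T_{\lambda_n}(I-\lambda_nA_3)x_n, \tag{1.1}$$

where $u,x_1\in C$ and the nonnegative weights satisfy $\alpha_n+\beta_n+\gamma_n=1$. Here $A_i:C\to H$ is $\delta_i$-inverse-strongly monotone, that is, $\langle A_ix-A_iy,x-y\rangle\ge\delta_i\|A_ix-A_iy\|^2$. The operators $M_i$ are maximal monotone with domain in $C$, and $J_r^M=(I+rM)^{-1}$. The mapping $T_\lambda$ is the resolvent of a bifunction $F$, and $W_n$ is generated by nonexpansive mappings $S_i:C\to C$. Sun's convergence theorem confines $(r_n,s_n,\lambda_n)$ to a compact subset of the box $\prod_i(0,2\delta_i)$ and requires its increments to tend to zero. We ask how far this box can be enlarged, and whether the slow variation is needed.

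Long steps are usually treated by showing that the relaxed composition is still averaged. The composition rule for averaged mappings [2] was shown to be tight in [3]. It was extended beyond the nonexpansive range by Bartz, Dao and Phan [4], Giselsson and Moursi [5] and Cegielski [6]. Our sufficient condition for unstructured operators, case (P$_0$) below, is essentially that rule.

More is known for two convex functions. A single relaxed proximal-gradient step of size $h$ converges when $(1-\beta)h<2\delta$; see [7]. The extended Douglas-Rachford method of Nilsson, Åkerman and Giselsson [8] (see also [9]) is a relaxed composition of two gradient steps on Moreau envelopes. Our result for two gradients, with constant parameters and no anchor, is essentially contained in theirs.

Our aim is to find sharp bounds for compositions of any length in which only some factors come from convex functions. The distance to a solution may then increase, so averagedness is not available. We add function values to a quadratic Lyapunov function, an idea from absolute stability theory [10, 11]. The main new ingredient is identity (2.6), which moves the relaxation to any position in the composition. Section 2 contains the convergence theorem and the counterexamples, and Section 3 applies them to (1.1).

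We work with operators $G_1,\dots,G_N$ such that $\Omega=\bigcap_jG_j^{-1}(0)\ne\emptyset$, and with step sizes $h\in(0,\infty)^N$. Each index is forward or backward, and at least one is forward.

- For a *forward* index, $G_j:H\to H$ is $\delta_j$-inverse-strongly monotone, $B_j=I-h_jG_j$ and $\rho_j=2\delta_j/h_j-1$.
- For a *backward* index, $G_j$ is maximal monotone, $B_j=(I+h_jG_j)^{-1}$ and $\rho_j=1$.

In both cases

$$\|B_jx-B_jy\|^2+\rho_j\|(x-B_jx)-(y-B_jy)\|^2\le\|x-y\|^2. \tag{1.2}$$

Put $\mathcal T_h=B_N\cdots B_1$. To each forward index $l$ we attach one of the following hypotheses.

**(G)** $G_l$ is the gradient of a convex function.

**(P$_k$)** There is a specified set $\mathcal P$ of $k\ge0$ backward indices, all smaller or all larger than $l$, whose operators are subdifferentials of proper lower semicontinuous convex functions.

Thus (P$_0$) assumes nothing. If $\beta\in(0,1)$ and $\rho_j>0$ for all $j\ne l$, put

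$$\sigma_l=\sum_{j\ne l}\frac1{\rho_j},\qquad 
\Sigma_l=\begin{cases}\max\{\sigma_l,1/\beta\}&\text{under (G)},\\ \sigma_l-k+\max\{k,1/\beta\}&\text{under (P}_k).\end{cases}$$

Note that $\Sigma_l\ge1/\beta>1$. Let $\mathcal R$ be the open set of pairs $(h,\beta)$ such that, for some forward index $l$,

$$h_j<2\delta_j\ \text{ for all other forward indices }j,\qquad h_l<\frac{2\delta_l\Sigma_l}{\Sigma_l-1}. \tag{1.3}$$

The last inequality is equivalent to $\rho_l>-1/\Sigma_l$.

Standard facts on monotone operators and Moreau envelopes can be found in [12]. We also use the following lemmas.

**Lemma 1.1** [13]. *Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n+\varepsilon_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup b_n\le0$, $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$. Then $a_n\to0$.*

**Lemma 1.2** [14]. *Let $F:C\times C\to\mathbb R$ vanish on the diagonal and be monotone, upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second. Put $M_3x=\{z:F(x,y)\ge\langle z,y-x\rangle\ \forall y\in C\}$ for $x\in C$, and $M_3x=\emptyset$ otherwise. Then $M_3$ is maximal monotone and $T_\lambda=J_\lambda^{M_3}$.*

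**Lemma 1.3** [15]. *Let the $S_i$ have a common fixed point and let $0<\omega_i\le\bar\omega<1$. Put $U_{n,n+1}=I$, $U_{n,i}=\omega_iS_iU_{n,i+1}+(1-\omega_i)I$ and $W_n=U_{n,1}$. Then $W_n$ converges pointwise to a mapping $W$ with $\operatorname{Fix}W=\bigcap_i\operatorname{Fix}S_i$.*

The next lemma is the Cauchy-Schwarz inequality.

**Lemma 1.4.** *If $v_0+\dots+v_r=0$, $t_i>0$, $\mu>0$ and $\sum_{i=1}^r1/t_i\le1/\mu$, then $\sum_{i=1}^rt_i\|v_i\|^2\ge\mu\|v_0\|^2$.*

**Lemma 1.5.** *Fix the type of the index $j$ and its constants. If $\|z'\|^2+\rho_j\|z-z'\|^2<\|z\|^2$, there is a symmetric positive semidefinite linear operator $G_j$ of that type with $B_jz=z'$.*

*Proof.* With $d=z-z'$, the hypothesis reads $2\langle d,z\rangle>(1+\rho_j)\|d\|^2$. Hence $X=\langle d,\cdot\rangle d/\langle d,z\rangle$ is positive semidefinite, $\|X\|<2/(1+\rho_j)$ and $(I-X)z=z'$. Take $G_j=X/h_j$ in the forward case and $G_j=((I-X)^{-1}-I)/h_j$ in the backward case. □

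## 2 Main results

**Theorem 2.1.** *Let $u,x_1\in H$ and*

$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\mathcal T_{h^n}x_n+\eta_n, \tag{2.1}$$

*where the weights are nonnegative with sum one, $\|\eta_n\|\le\varepsilon_n(1+\|x_n\|)$ and $\sum\varepsilon_n<\infty$. Assume that*

(a) *$(h^n,\beta_n)$ lies in a compact set $\mathcal K\subset\mathcal R$ for all large $n$;*

(b) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(c) *$h^{n+1}-h^n\to0$.*

*Then $x_n$ converges strongly to $P_\Omega u$. If (b) is replaced by $\alpha_n\equiv0$, then $x_n$ converges weakly to a point of $\Omega$. If (P$_0$) is attached to every forward index, (c) can be omitted.*

*Proof.* Translate so that the origin is an arbitrary point of $\Omega$. For given $h$ and $x$, put

$$z_0=x,\quad z_j=B_jz_{j-1},\quad d_j=z_{j-1}-z_j,\quad d=\sum_jd_j,\quad D^2=\sum_j\|d_j\|^2,$$

$$q_j=\|z_{j-1}\|^2-\|z_j\|^2-\rho_j\|d_j\|^2\ge0,\qquad q=\sum_jq_j.$$

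For $\beta\in(0,1)$, $\gamma=1-\beta$ and $x^+=x-\gamma d$, we have

$$\|x^+\|^2=\|x\|^2-\gamma(q+\Phi),\qquad \Phi=\sum_j\rho_j\|d_j\|^2+\beta\|d\|^2. \tag{2.2}$$

When $G_j=\partial g_j$, normalize $g_j(0)=\min g_j=0$. Put $\varphi_j=h_jg_j$ if $j$ is forward, and $\varphi_j(z)=\min_v\{h_jg_j(v)+\frac12\|z-v\|^2\}$ if $j$ is backward. In both cases $\varphi_j\ge0$ is convex, $\varphi_j(0)=0$ and $\nabla\varphi_j=I-B_j$. A *correction* is a linear combination of the functions $x\mapsto\|d_j\|^2$ and $x\mapsto\varphi_j(z_{j-1})$. For backward $j$, the function $h_jg_j(z_j)=\varphi_j(z_{j-1})-\frac12\|d_j\|^2$ is a correction.

**Step 1.** We first show that for each $(h,\beta^0)\in\mathcal R$ there are a correction $E$ and $c>0$ such that, for all $x$ and all $\beta\in[\beta^0,1)$,

$$E(x^+)-E(x)\le\gamma(\Phi-cD^2),\qquad \|x\|^2+E(x)\ge c\|x\|^2. \tag{2.3}$$

Take $l$ as in (1.3) and put $\mu=1/\Sigma_l(h,\beta^0)\le\beta^0$. Let $\tilde\rho_l=-\mu<\rho_l$ and $\tilde\rho_j=\rho_j$ for $j\ne l$. Then (1.2) holds with $\tilde\rho_j$. Let $\tilde\Phi$ be $\Phi$ with $\tilde\rho$ in place of $\rho$. It suffices to find a correction $E_0$, independent of $\beta$, with

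$$\Psi:=\tilde\Phi-\frac{E_0(x^+)-E_0(x)}\gamma\ge0,\qquad \|x\|^2+E_0(x)\ge0. \tag{2.4}$$

Indeed, $E=(1-\epsilon)E_0$ then satisfies $\|x\|^2+E(x)\ge\epsilon\|x\|^2$ and

$$\Phi-\frac{E(x^+)-E(x)}\gamma\ge(1-\epsilon)(\rho_l+\mu)\|d_l\|^2+\epsilon\sum_j\rho_j\|d_j\|^2,$$

which gives (2.3) for small $\epsilon>0$.

Under (P$_0$), take $E_0=0$ and apply Lemma 1.4 to $d_1,\dots,d_N,-d$.

For the other cases put $Q_i(x)=\sum_{j\le i}\tilde\rho_j\|d_j\|^2$, so that

$$\|x\|^2-Q_i(x)\ge\|z_i\|^2+\sum_{j\le i}q_j. \tag{2.5}$$

Let $z_j^+,d_j^+$ be the vectors generated by $x^+$, and put

$$w_j=\frac{z_j-z_j^+}\gamma,\qquad \hat d_j=d_j-(w_{j-1}-w_j),$$

$$\pi_j=\|w_{j-1}\|^2-\|w_j\|^2-\tilde\rho_j\|w_{j-1}-w_j\|^2.$$

Then $w_0=d$, and $\pi_j\ge0$ by (1.2). Since $d_j^+=\beta d_j+\gamma\hat d_j$,

$$\|d_j\|^2+\frac{\|d_j^+\|^2-\|d_j\|^2}{\gamma}=\|\hat d_j\|^2-\beta\|w_{j-1}-w_j\|^2.$$

Multiplying by $\tilde\rho_j$ and summing over $j\le i$, we obtain

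$$\tilde\Phi+\frac{Q_i(x^+)-Q_i(x)}\gamma=\sum_{j\le i}\tilde\rho_j\|\hat d_j\|^2+\sum_{j>i}\tilde\rho_j\|d_j\|^2+\beta\|w_i\|^2+\beta\sum_{j\le i}\pi_j. \tag{2.6}$$

Moreover,

$$\sum_{j\le i}\hat d_j+\sum_{j>i}d_j=w_i. \tag{2.7}$$

*Under (G)*, take

$$E_0=-Q_{l-1}+2\mu\varphi_l(z_{l-1}).$$

The second part of (2.4) follows from (2.5). Put $w=w_{l-1}$. The gradient of $\varphi_l$ is Lipschitz with constant $h_l/\delta_l\le2/(1-\mu)\le2/\gamma$. Hence

$$\varphi_l(z_{l-1}^+)-\varphi_l(z_{l-1})\le-\gamma\langle d_l,w\rangle+\gamma\|w\|^2.$$

Use (2.6) and (2.7) with $i=l-1$. Since $\sigma_l\le1/\mu$, Lemma 1.4 gives

$$\Psi\ge\mu\|w-d_l\|^2-\mu\|d_l\|^2+\beta\|w\|^2+2\mu\langle d_l,w\rangle-2\mu\|w\|^2=(\beta-\mu)\|w\|^2\ge0.$$

*Under (P$_k$) with $k\ge1$*, put $b=\min\{\beta^0,1/k\}$ and take

$$E_0=-\frac1k\sum_{i\in\mathcal P}Q_i-2b\sum_{i\in\mathcal P}h_ig_i(z_i).$$

For $i\in\mathcal P$ we have $d_i\in h_i\partial g_i(z_i)$, so $q_i=2\langle d_i,z_i\rangle\ge2h_ig_i(z_i)$. As $kb\le1$, (2.5) gives the second part of (2.4).

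Let $\tau_j=\#\{i\in\mathcal P:i\ge j\}/k$ and $\bar d_j=\tau_j\hat d_j+(1-\tau_j)d_j$. The one-side condition says that $\tau_l\in\{0,1\}$. Average (2.6) over $i\in\mathcal P$, use convexity of $\|\cdot\|^2$ for $j\ne l$, and use $h_i(g_i(z_i^+)-g_i(z_i))\ge-\gamma\langle d_i,w_i\rangle$. This yields

$$\Psi\ge\sum_j\tilde\rho_j\|\bar d_j\|^2+\sum_{i\in\mathcal P}\Big(\frac bk\|w_i\|^2+b\tau_i\pi_i-2b\langle d_i,w_i\rangle\Big).$$

For $i\in\mathcal P$ we have $\tilde\rho_i=1\ge kb$ and $\tau_i\pi_i=2\langle d_i-\bar d_i,w_i\rangle$. Therefore

$$\Psi\ge\sum_{j\notin\mathcal P}\tilde\rho_j\|\bar d_j\|^2+\sum_{i\in\mathcal P}kb\,\Big\|\bar d_i-\frac{w_i}k\Big\|^2.$$

By (2.7), the vectors in this expression have sum zero. The reciprocals of the positive coefficients have sum $\sigma_l-k+1/b=1/\mu$. Lemma 1.4 gives $\Psi\ge0$, and (2.3) is proved.

**Step 2.** Next, we estimate how corrections vary. From now on $K$ and $c$ denote positive constants that may change from line to line. Let $h,h'$ lie in the projection $\mathcal K'$ of $\mathcal K$ onto the step-size variables, and let primes mark quantities computed from $x$ with $h'$.

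We have $\|B_j'z-B_jz\|\le|1-h_j'/h_j|\,\|z-B_jz\|$; for backward $j$ this follows from the resolvent identity. The mappings $B_j$ are uniformly Lipschitz, so induction gives

$$\|z_j'-z_j\|+\|d_j'-d_j\|\le K|h-h'|D. \tag{2.8}$$

In particular, $D$ and $D'$ are comparable. Every correction $E$ formed with $h$ satisfies

$$|E(y)-E(x)|\le K\|y-x\|\big(D(x)+\|y-x\|\big),\qquad |E(x)|\le K(q'+D'^2). \tag{2.9}$$

The first bound holds because $d_j$, $z_j$ and $\nabla\varphi_j$ are Lipschitz and $\nabla\varphi_j(z_{j-1})=d_j$. For the second, let $\psi_j$ be the function $\varphi_j$ formed with $h'$. Then $\varphi_j\le\max\{1,h_j/h_j'\}\psi_j$. By convexity and (2.8),

$$0\le\varphi_j(z_{j-1})\le K\psi_j(z'_{j-1})+KD^2,$$

$$2\psi_j(z'_{j-1})\le2\langle d_j',z'_{j-1}\rangle=q_j'+(1+\rho_j')\|d_j'\|^2.$$

**Step 3.** We now patch the corrections together. For $h\in\mathcal K'$, choose $\beta^0<\min\{\beta:(h,\beta)\in\mathcal K\}$ with $(h,\beta^0)\in\mathcal R$. Let $E^h$ be given by Step 1 and put $L^h=\|\cdot\|^2+E^h$. By compactness, every $(h',\beta')\in\mathcal K$ with $h'$ near $h$ has $\beta'\ge\beta^0$.

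By (2.8) and (2.9), replacing $d,\Phi,D$ by $d',\Phi',D'$ in the first inequality of (2.3) costs at most $K\gamma|h-h'|D'^2$. Together with (2.2), this shows that $h$ has a neighborhood in which

$$L^h(x-\gamma d')\le L^h(x)-\gamma(q'+cD'^2),\qquad 0<\gamma\le1-\beta^0. \tag{2.10}$$

Cover $\mathcal K'$ by finitely many such neighborhoods. Let $E^{(\nu)}$ be their corrections and $\chi_\nu$ a subordinate continuous partition of unity. Put

$$L_n=\|\cdot\|^2+\sum_\nu\chi_\nu(h^n)E^{(\nu)},\qquad a_n=L_{n-1}(x_n)\ge c\|x_n\|^2.$$

Let $D_n$, $\Gamma_n$ and $y_n$ be the values of $D$, $q+D^2$ and $x-\gamma_nd$ at $(h^n,x_n)$. By (2.9), (c) and the uniform continuity of the $\chi_\nu$,

$$\big|a_n-\|x_n\|^2\big|\le K\Gamma_n,\qquad |L_n(x_n)-a_n|=o(1)\Gamma_n. \tag{2.11}$$

This is the only use of (c). If only (P$_0$) occurs, all corrections vanish and (c) is not needed.

Since $1-\gamma_n\ge\beta_n$ and $\liminf\gamma_n>0$, (2.10) and (2.11) give $L_n(y_n)\le a_n-c\Gamma_n$ for large $n$. Put $\Delta_n=x_{n+1}-y_n=\alpha_n(u-x_n)+\eta_n$. By (2.9),

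$$a_{n+1}\le L_n(y_n)+2\langle x_n,\Delta_n\rangle+K\|\Delta_n\|(D_n+\|\Delta_n\|).$$

Young's inequality and (2.11) now give, for large $n$,

$$a_{n+1}\le(1-2\alpha_n)a_n+2\alpha_n\langle u,x_n\rangle-c\Gamma_n+K(\alpha_n^2+\varepsilon_n)(1+a_n). \tag{2.12}$$

**Step 4.** Finally, we prove convergence. Since $2\langle u,x_n\rangle\le a_n/2+K$, (2.12) implies that eventually

$$a_{n+1}\le(1-\alpha_n)a_n+K\alpha_n+K\varepsilon_n(1+a_n).$$

So $\{a_n\}$ and $\{x_n\}$ are bounded. If $D_n\to0$ and $x_n\rightharpoonup p$ along a subsequence, then $p\in\Omega$. Indeed, $d_j/h_j$ belongs to $G_jz_{j-1}$ or to $G_jz_j$, and maximal monotone graphs are sequentially weak-strong closed.

Assume (b) and choose $P_\Omega u$ as the origin, so that $\langle u,p\rangle\le0$ for $p\in\Omega$. Put $b_n=\langle u,x_n\rangle-c\Gamma_n/(2\alpha_n)$ if $\alpha_n>0$, and $b_n=0$ otherwise. Suppose that $b_n\ge\epsilon>0$ along a subsequence. Then $\Gamma_n\to0$ along it, and a weak cluster point $p\in\Omega$ satisfies $\langle u,p\rangle\ge\epsilon$, which is impossible. Hence $\limsup b_n\le0$, and Lemma 1.1 applied to (2.12) gives $x_n\to0$.

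If $\alpha_n\equiv0$, then (2.12) shows that $a_n$ converges and $\Gamma_n\to0$. By (2.11), $\|x_n\|$ converges. The origin was an arbitrary point of $\Omega$, so Opial's lemma gives weak convergence. □

None of the bounds in (1.3) can be raised. As in [3], the examples use multiplication by complex numbers.

**Theorem 2.2.** *Fix $h$, $\beta\in(0,1)$ and $\alpha_n\in[0,1)$ with $\alpha_n\to0$. In (2.1) take $h^n=h$, $\beta_n=(1-\alpha_n)\beta$ and $\eta_n=0$. Suppose that either*

(i) *$h_j\ge2\delta_j$ for two forward indices, or*

(ii) *for a forward index $l$, all other forward steps satisfy $h_j<2\delta_j$, and $h_l>2\delta_l\Sigma_l/(\Sigma_l-1)$.*

*Then there are linear operators $G_j$ on $\mathbb R^2$ and points $u,x_1$ for which $\{x_n\}$ is unbounded, or is constant and outside $\Omega$. In case (ii) the operators satisfy the hypothesis attached to $l$. In case (i), and in case (ii) under (G), they are all gradients of convex quadratic functions.*

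*Proof.* In case (i), take $G_j=2I/h_j$ for the two indices and $G_j=0$ otherwise. Then $\mathcal T_h=I$ and $\Omega=\{0\}$, so any $u=x_1\ne0$ works.

In case (ii) we have $\rho_l\Sigma_l<-1$. Identify $\mathbb R^2$ with $\mathbb C$. For real $t_j$ and $b_j>\rho_jt_j^2$, put $\zeta_j=\exp(\mathrm i\epsilon t_j-\epsilon^2b_j/2)$. For small $\epsilon>0$,

$$|\zeta_j|^2+\rho_j|1-\zeta_j|^2=1-\epsilon^2(b_j-\rho_jt_j^2)+O(\epsilon^3)<1. \tag{2.13}$$

First, suppose that $\Sigma_l=\sigma_l$. Take $t_j=1/\rho_j$ for $j\ne l$, and $t_l=-\sigma_l$. Then $\sum t_j=0$ and $\sum\rho_jt_j^2=\sigma_l(1+\rho_l\sigma_l)<0$. We can therefore choose the $b_j$ with $\sum b_j=0$, which gives $\prod\zeta_j=1$. By (2.13) and Lemma 1.5, there are symmetric operators for which $B_j$ sends $\zeta_1\cdots\zeta_{j-1}$ to $\zeta_1\cdots\zeta_j$. Thus $\mathcal T_h1=1$, while $1\notin\Omega$ because $\zeta_l\ne1$. Take $u=x_1=1$.

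Next, suppose that (G) is attached to $l$ and $\Sigma_l=1/\beta$. Then $(1-\beta)h_l>2\delta_l$. Take $G_l=I/\delta_l$, all other operators zero, $u=0$ and $x_1=1$. The sequence is unbounded.

It remains to treat (P$_k$) with $\Sigma_l=\sigma_l-k+1/\beta$. Take $G_j=0$ for $j\in\mathcal P$, and let sums and products run over $j\notin\mathcal P$. Put $t_j=1/\rho_j$ for $j\ne l$, and $t_l=-\Sigma_l$. Then $\sum t_j=-1/\beta$ and

$$\sum\rho_jt_j^2+1/\beta=\Sigma_l(1+\rho_l\Sigma_l)<0.$$

Choose the $b_j$ with $\sum b_j+1/\beta<0$. Let $G_j$ be multiplication by $(1-\zeta_j)/h_j$ for forward $j$, and by $(\zeta_j^{-1}-1)/h_j$ for backward $j$. These operators have the required types by (2.13), and $\mathcal T_h$ is multiplication by $\zeta=\prod\zeta_j$. Now

$$|\beta+(1-\beta)\zeta|^2=1-(1-\beta)\epsilon^2\Big(\sum b_j+\frac1\beta\Big)+O(\epsilon^3)>1,$$

so $u=0$, $x_1=1$ gives an unbounded sequence. □

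In the last construction, Lemma 1.5 provides symmetric operators with the same first iterate. So beyond the bound for (P$_0$), the relaxed composition can increase the distance to a solution even for convex quadratic data.

Under (G), the position of the long step is irrelevant. Under (P$_k$) it matters, as the following attracting cycle shows (compare the heavy-ball example in [11]).

**Example 2.3.** *There are two proximal mappings $B_1,B_3$ on $\mathbb R^5$, a forward step $B_2$ with a common fixed point, and weights satisfying (b), such that (2.1) converges for $B_3B_1B_2$ and $B_2B_3B_1$ but not for $B_3B_2B_1$.*

*Proof.* Let $e_j$, $j\in\mathbb Z_5$, be the standard basis, and let $Re_j=e_{j+1}$. Put

$$a=(1,0,-23,0,0),\quad b=-(65,32,16,8,4),\quad v=e_0-\epsilon a,\quad y=2e_1-e_0.$$

Let $B_1$ and $B_3$ be the proximal mappings of $\epsilon\max\{0,\max_j\langle R^ja,\cdot\rangle\}$ and $\epsilon\max\{0,\max_j\langle R^jb,\cdot\rangle\}$. Both fix $0$ and commute with $R$. The numbers $\langle R^ja,e_0\rangle$ and $\langle R^jb,y\rangle$ equal $1$ for $j=0$ and are nonpositive otherwise. So for small $\epsilon>0$ we have $B_1x=x-\epsilon a$ near $e_0$, and $B_3x=x-\epsilon b$ near $y+\epsilon b$.

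Put $v_t=v-\frac2t(v-y-\epsilon b)$. Then $v_4=R(v+\epsilon c)$, where

$$c=a+\tfrac12R^{-1}(b-a)=(-15,\tfrac72,-27,-2,-33).$$

Hence $\|v_4\|^2-\|v\|^2=-30\epsilon+O(\epsilon^2)$ and, for $j\ne0$,

$$\|v_4-R^jv_4\|^2-\|v-R^jv\|^2=2\epsilon(2c_0-c_j-c_{-j})+O(\epsilon^2).$$

The leading term is $-\epsilon$ for $j=\pm1$ and $-2\epsilon$ for $j=\pm2$. Fix a small $\epsilon$. The assignment $0\mapsto0$, $R^jv\mapsto R^jv_t$ strictly decreases all distances for $t=4$, and hence for some $t\in(0,4)$. It remains nonexpansive if we make it constant on a small ball around each $R^jv$. By Kirszbraun's theorem it extends to a nonexpansive mapping $V$ on $\mathbb R^5$.

Let $G_2=(I-V)/2$, so that $\delta_2=1$, and let $B_2=I-tG_2$. Near $e_j$,

$$\tfrac12(x+B_3B_2B_1x)=e_{j+1}+(1-t/4)(x-e_j).$$

Take $u=0$, $x_1=e_1$ and $\beta_n=\gamma_n=(1-\alpha_n)/2$, with (b) satisfied and $\sup\alpha_n$ small. By induction, $x_n$ stays close to $e_{n\bmod5}$, so it does not converge. In the other two orders (P$_2$) holds, and at $\beta=1/2$ the bound in (1.3) is $t<4$. Theorem 2.1 applies to them. □

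## 3 Applications

We return to (1.1), with $F$ and $W_n$ as in Lemmas 1.2 and 1.3. Assume that

$$\Omega=\bigcap_{i\ge1}\operatorname{Fix}S_i\cap\bigcap_{i=1}^3(A_i+M_i)^{-1}(0)\ne\emptyset.$$

Here $(A_3+M_3)^{-1}(0)$ is the solution set of the generalized equilibrium problem in [1]. Write $t=(r/\delta_1,s/\delta_2,\lambda/\delta_3)$ for the normalized steps, $t^n$ for their value at time $n$, and

$$\sigma_l=3+\frac{\omega_1}{1-\omega_1}+\sum_{j\ne l}\frac{t_j}{2-t_j}.$$

Let $\mathcal R_{\rm mon}$ and $\mathcal R_{\rm grad}$ consist of the pairs $(t,\beta)\in(0,\infty)^3\times(0,1)$ such that, for some $l$, we have $t_j<2$ for $j\ne l$ and $t_l<2\Sigma/(\Sigma-1)$, where respectively

$$\Sigma=\sigma_l+\frac1\beta\qquad\text{and}\qquad\Sigma=\max\Big\{\sigma_l,\frac1\beta\Big\}.$$

**Theorem 3.1.** *Let $\{x_n\}$ be generated by (1.1), with $\alpha_n\to0$ and $\sum\alpha_n=\infty$.*

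(i) *If $(t^n,\beta_n)$ eventually stays in a compact subset of $\mathcal R_{\rm mon}$, then $x_n\to P_\Omega u$ strongly.*

(ii) *The same holds for $\mathcal R_{\rm grad}$ if $t^{n+1}-t^n\to0$ and each $A_i$ is the restriction of the $1/\delta_i$-Lipschitz gradient of a convex function on $H$.*

(iii) *Neither region can be replaced by a larger open subset of $(0,\infty)^3\times(0,1)$, even for linear data in $\mathbb R^2$.*

*Proof.* Extend each $A_i$ to $H$: in case (ii) by the given gradient, and otherwise by applying Kirszbraun's theorem to $I-2\delta_iA_i$. If $p,p'$ are zeros of $A_i+M_i$, monotonicity of $M_i$ gives $\langle A_ip-A_ip',p-p'\rangle\le0$. So $A_i$ takes a single value $v_i$ on these zeros. Replacing $(A_i,M_i)$ by $(A_i-v_i,M_i+v_i)$ leaves the forward-backward mapping unchanged. After this replacement, $(A_i+M_i)^{-1}(0)=A_i^{-1}(0)\cap M_i^{-1}(0)$.

By Lemma 1.3, $W=(1-\omega_1)I+\omega_1S$, where $S=\lim S_1U_{n,2}$ is a nonexpansive self-mapping of $C$. Thus $W$ is a forward step of size $1$ for $G_7=\omega_1(I-SP_C)$, with $1/\rho_7=\omega_1/(1-\omega_1)$. For $p\in\Omega$ and $m>n$,

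$$\|W_ny-W_my\|\le\bar\omega^n\|y-U_{m,n+1}y\|\le2\bar\omega^n\|y-p\|.$$

Hence (1.1) is (2.1) for the operators $A_3,M_3,A_2,M_2,A_1,M_1,G_7$, with $h^n=(\lambda_n,\lambda_n,s_n,s_n,r_n,r_n,1)$ and $\varepsilon_n=O(\bar\omega^n)$. Theorem 2.1 gives (i) and (ii).

A larger open set contains a point outside the region. After slightly increasing one step, we obtain a point of that open set to which Theorem 2.2 applies. The examples of that theorem have the form (1.1): take $C=\mathbb R^2$, $F(x,y)=\langle M_3x,y-x\rangle$, $S_1=I-G_7/\omega_1$ and $S_i=I$ for $i\ge2$. This proves (iii). □

Over all choices of the other parameters, including $\omega_1$, the supremum of a single step is therefore $8\delta_l/3$ for general data and $3\delta_l$ for gradient data.

If $M_1$ and $M_2$ are subdifferentials, as for the variational inequalities in [1, Section 3], Theorem 2.1 applies with (P$_2$) for the steps $\lambda$ and $s$, and with (P$_1$) for $r$. The first two bounds are sharp for this class. We do not claim sharpness for $r$, or for projections onto one common set. We also leave open what happens when the last inequality in (1.3) is an equality.

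By Theorem 3.1(i), the slow variation assumed in [1] is unnecessary in the box considered there. In the gradient region it cannot be omitted.

**Example 3.2.** *Without the condition $t^{n+1}-t^n\to0$, the sequence in Theorem 3.1(ii) can be unbounded.*

*Proof.* Let $C=H=\mathbb C$, $F=0$, $M_1=M_2=0$, $\delta_i=1$ and $\xi=e^{\mathrm i\pi/3}$. Let $S_1$ be multiplication by $\bar\xi$, let $S_i=I$ for $i\ge2$, and let $\omega_1=9/10$. Then $W_n$ is multiplication by $w=(1+9\bar\xi)/10$, and $|w|^2=0.91$.

Put $\zeta=(12\theta\xi-1)/11$. For $\theta=1$ we have $|\zeta|^2=133/121<1.1$ and $|\zeta-w|>1.7$. Hence, for some $\theta>1$,

$$|\zeta|^2-\tfrac1{13}|w-\zeta|^2<|w|^2.$$

A forward step of size $13/6$ has $\rho=-1/13$. By Lemma 1.5 there is a symmetric real-linear operator $A$ with $0\le A\le I$ and $(I-\frac{13}6A)1=\zeta/w$. Put $A_jx=\xi^{j-1}A(\xi^{1-j}x)$ for $j=1,2,3$.

At times $n\equiv j\pmod3$, give $A_j$ the step $13/6$ and the other two operators the step $\epsilon$. Take $u=0$ and $\beta_n=(1-\alpha_n)/12$. Then $x_{n+1}=(1-\alpha_n)X_jx_n$ for three fixed matrices $X_j$. At $\epsilon=0$ we have $X_j\xi^{j-1}=\theta\xi^j$, so $X_3X_2X_1$ has the eigenvalue $-\theta^3$. Its spectral radius still exceeds $1$ for small $\epsilon>0$. Since $\alpha_n\to0$, some orbit is unbounded.

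On the other hand, at $\beta=1/12$ each of the three step vectors has $\Sigma=12+2\epsilon/(2-\epsilon)<13$. So $(t^n,\beta_n)$ eventually stays in a compact subset of $\mathcal R_{\rm grad}$. □
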